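# The Leading Constant for High Frequency Moment Estimation with Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor of $1+o(1)$, the number of linear measurements needed to estimate $F_p(x)=\sum_{i=1}^n|x_i|^p$ with small relative error $\epsilon$. Fix $p>2$ and a failure probability $\delta$, and suppose that $n^{-1/p}\ll\epsilon\ll(\log n)^{-p/(2p-4)}$. The optimal sketching dimension is
$$(1+o(1))\,(p-1)^{2-2/p}\,z^2\,n^{1-2/p}/\epsilon^2,$$
where $\Pr\{|N(0,1)|>z\}=\delta$. For nonnegative vectors the same formula holds with the strictly smaller constant $\frac p2(\frac p2-1)^{1-2/p}$ in place of $(p-1)^{2-2/p}$. For streams whose frequencies are bounded by $M\ge n^{29}$, the optimal space of an arbitrary one-pass turnstile algorithm is the first of these dimensions times $(1+o(1))(\log_2M\pm O(\log n))$ bits. In the strict turnstile model the second dimension takes its place. This gives the leading constant of the space complexity whenever $\log M/\log n\to\infty$. Previous bounds matched only up to constant factors.

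## 1 Introduction

A turnstile stream presents a vector $x\in\mathbb Z^n$, initially zero, by updates $x_i\leftarrow x_i+\Delta$, under the promise that $\|x\|_\infty\le M$ throughout. The stream is *strict* if $x$ also stays nonnegative. An algorithm reads the stream once and must estimate $F_p(x)=\|x\|_p^p$ within a factor $1\pm\epsilon$ with probability $1-\delta$. In the related sketching model, $x$ is a real vector, the algorithm sees $Ax$ for a random matrix $A$, and the cost is the number of rows of $A$.

The problem goes back to [AMS99]. For $p>2$ the right power of $n$ is $n^{1-2/p}$ [BJKS04, CKS03, IW05]. Ganguly [Gan11, Gan15] gave a sketch with $O(n^{1-2/p}(\epsilon^{-2}+\epsilon^{-4/p}\log n))$ rows, which is optimal for constant $\epsilon$ by [ANPW13]. For small $\epsilon$, Li and Woodruff [LW13] proved it optimal up to a constant factor, both in rows and in bits. Ganguly and Woodruff [GW18] added the dependence on $\delta$. A simpler algorithm, with extra logarithmic factors, appears in [WXZ26].

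The lower bounds of [LW13] have an unusual feature. The factor $\epsilon^{-2}$ comes from measuring the height of a *single* large coordinate, whose position may even be revealed to the decoder. We ask whether this one measurement accounts for the entire cost of the problem, leading constant included. We show that it does, once the remaining coordinates are chosen correctly.

Throughout, $p>2$ and $\delta\in(0,1)$ are fixed, $n\to\infty$, and $\epsilon=\epsilon(n)$ satisfies
$$\epsilon\, n^{1/p}\to\infty,\qquad \epsilon^{2-4/p}\log n\to0. \tag{1}$$
This is the range in which [LW13] matches Ganguly's bound, with its two endpoints removed. Let $z$ be defined by $\Pr\{|N(0,1)|>z\}=\delta$, and put
$$m_*=c_p\,z^2\,\frac{n^{1-2/p}}{\epsilon^2},\qquad 
c_p=\begin{cases}(p-1)^{2-2/p}&\text{for general vectors or streams,}\\[2pt] \frac p2\left(\frac p2-1\right)^{1-2/p}&\text{for nonnegative vectors or strict streams.}\end{cases}$$
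We prove that the optimal sketching dimension is $(1+o(1))m_*$ (Theorems 2 and 5). For $M\ge n^{29}$ we prove that the optimal number of bits $S$, over all streaming algorithms, satisfies
$$(1-o(1))\,m_*(\log M-28\log n)\le S\le(1+o(1))\,m_*(\log M+\log n) \tag{2}$$
(Theorems 4 and 5). Here $\log$ has base 2.

| Source | Rows | Bits |
|---|---|---|
| [Gan11, Gan15] | $O(n^{1-2/p}\epsilon^{-2})$ | $O(n^{1-2/p}\epsilon^{-2}\log M)$ |
| [LW13] | $\Omega(n^{1-2/p}\epsilon^{-2})$ | $\Omega(n^{1-2/p}\epsilon^{-2}\log M)$ |
| [GW18], small $\delta$ | $\Theta(n^{1-2/p}\epsilon^{-2}\log(1/\delta))$ | |
| **This paper** | $(1+o(1))\,m_*$ | $(1+o(1))\,m_*\log M$ |

*Table 1: Bounds under assumption (1). The last column assumes $\log M/\log n\to\infty$.*

For example, $c_4=3\sqrt3$ for general vectors and $c_4=2$ for nonnegative ones. The promise that frequencies are nonnegative therefore saves about 61% of the measurements for $F_4$. For $M=n^C$ with $C\ge29$ fixed, (2) places $S/(m_*\log M)$ asymptotically between $1-28/C$ and $1+1/C$. We do not determine the exact constant for bits in that case.

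Sharp constants have been studied for cardinality sketches [PW21] and for Johnson–Lindenstrauss maps [BGK18]. We know of no earlier result of this kind for any $p>2$.

**Our Approach:** A heuristic calculation predicts the constant. Let $F_p(x)=1$, with mass $t$ in one spike and mass $1-t$ in a background. With $m$ measurements one sees the spike through noise of variance $\|\text{background}\|_2^2/m$, which is at most $n^{1-2/p}(1-t)^{2/p}/m$. The resulting estimate of $F_p$ has variance at most $p^2t^{2-2/p}(1-t)^{2/p}n^{1-2/p}/m$, and
$$\max_{0\le t\le1}\ p^2\,t^{2-2/p}(1-t)^{2/p}=(p-1)^{2-2/p}, \tag{3}$$
with the maximum at $t=1-1/p$. The mean of the background can be removed with one more measurement, which explains why nonnegative vectors are cheaper.

The sketching lower bounds of [LW13, ANPW13, GW18] use a Gaussian background and its rotational invariance. For $p=4$ and general vectors, that background gives $3$ in this calculation, instead of $3\sqrt3$. The extremal backgrounds take only two values, and a cleverly chosen matrix might exploit this. Our main step is to show that no matrix with $o(n)$ rows can do so: for measuring a random coordinate, any fixed smooth bounded background is as hard as a Gaussian one of the same variance.

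To prove this, we reproduce the effect of raising the spike by moving the background along a vector field. The field is chosen so that the infinitesimal change in log-likelihood is nearly Gaussian. Vector fields were used to bound the Fisher information of marginals in [ABBN04]. Ours is built from a Stein kernel, a tool applied to Fisher information in [LNP15, CFP19]. We handle influential columns by lowering their weights, as in [CLM+15].

For streams we convert an $S$-bit algorithm into a real sketch with about $S/\log M$ rows. Such conversions begin with [LNW14]. We follow the method of [HLY19, JLY26], which conditions on the states of the algorithm and applies Fourier analysis to a long convolution. The reduction of [JLY26], combined with the lifting theorem of [GLW+25], controls the number of rows up to a constant factor. We need that factor to be $1+o(1)$. To achieve this, we place the input at a random scale and add up the information over all scales with de Bruijn's identity. This is a continuous counterpart of the augmented indexing in [LW13].

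The upper bound treats large and small coordinates separately, as in [KNPW11]. Almost all rows go into a single CountSketch table, from which we read a constant number of large coordinates. The remainder is estimated with a negligible number of rows, by running Ganguly's sketch on random parts of the vector at several accuracies. This is the multilevel Monte Carlo method [Gil08], which was brought to moment estimation in [WXZ26].

## 2 Preliminaries

**Notations.** The standard basis vectors are $e_1,\dots,e_n$. We write $\mathbb K=\mathbb R$ in the general case and $\mathbb K=[0,\infty)$ in the nonnegative case. The symbols $O_P$ and $o_P$ denote bounds in probability. The standard normal distribution function is $\Phi$, and $\psi(s)=2\Phi(s)-1$, so that $\psi(z)=1-\delta$. Define
$$v_p=\sup_\xi\frac{\operatorname{Var}\xi}{(\mathbb E|\xi|^p)^{2/p}},$$
where $\xi$ ranges over bounded, nonzero, $\mathbb K$-valued random variables.

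**Lemma 1.** *For both choices of $\mathbb K$, $c_p=(p-1)^{2-2/p}v_p$.*

*Proof.* For $\mathbb K=\mathbb R$ we have $v_p=1$, attained by a random sign. For $\xi\ge0$, normalize $\mathbb E\xi^p=1$ and write $\mathbb E\xi=q^{1-1/p}$ with $0<q\le1$. Hölder's inequality gives $\mathbb E\xi^2\le(\mathbb E\xi)^{(p-2)/(p-1)}=q^{1-2/p}$. Hence $\operatorname{Var}\xi\le q^{1-2/p}(1-q)$, with equality for a scaled Bernoulli($q$) variable. The maximum occurs at $q=(p-2)/(2p-2)$ and equals $p(p-2)^{1-2/p}/(2p-2)^{2-2/p}$. □

**Models.** The decoder of a sketch may be randomized, and it knows the randomness used to choose $A$. An $S$-bit streaming algorithm has at most $2^S$ states between updates. A stream is *legal* if its vector stays in $(\mathbb K\cap[-M,M])^n$. Our lower bounds allow free access to a random string, while our upper bound pays for its seeds. We use two known sketches. Each can be maintained with $O(\log(nM))$ bits per row, seeds included.

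**Proposition 1** (CountSketch [CCF02]). *For $b\ge1$, a sketch with $O(b\log n)$ rows yields $\tilde x$ such that $\|\tilde x-x\|_\infty\le\|x\|_2/\sqrt b$ with probability at least $1-1/n$.*

**Proposition 2** ([Gan11, Gan15, GW18]). *For $0<\gamma\le1$ and $0<\alpha\le1/2$, a sketch with $O_p(n^{1-2/p}(\gamma^{-2}+\gamma^{-4/p}\log n)\log(1/\alpha))$ rows estimates $F_p$ within a factor $1\pm\gamma$ with probability at least $1-\alpha$.*

**Probability.** We need the following two standard facts.

**Proposition 3** ([CGS11, Chapter 3]). *Let $Y_j$ be independent and centered, with total variance $v^2>0$. Then $\sum_jY_j$ can be coupled with $Y\sim N(0,v^2)$ so that $\mathbb E|\sum_jY_j-Y|\le3v^{-2}\sum_j\mathbb E|Y_j|^3$.*

**Proposition 4** (de Bruijn's identity; see [CT06]). *Let $X$ be a bounded random vector, and let $Z\sim N(0,I_n)$ be independent of $X$. For $\tau>0$, the differential entropy in nats satisfies*
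$$\tau\frac{d}{d\tau}h(X+\tau Z)=\mathbb E\big\|\mathbb E[Z\mid X+\tau Z]\big\|_2^2 .$$

The right side is $\tau^2$ times the Fisher information of $X+\tau Z$.

**Fourier Analysis.** For a distribution $\nu$ on $\mathbb Z_Q^n$ and $\omega\in Q^{-1}\mathbb Z^n\cap[-\frac12,\frac12)^n$, let $\hat\nu(\omega)=\mathbb E_{X\sim\nu}e^{2\pi \mathrm i\langle\omega,X\rangle}$. The next lemma is a form of Bernstein's inequality, proved in Appendix A.

**Lemma 2.** *Let $u\in\mathbb Z^n$ and $0<a\le1/6$. Suppose that $|\hat\nu(\omega)|\le\beta$ whenever $|\langle\omega,u\rangle|>a$. Then $\nu$ and its translate by $u$ are at total variation distance at most $14a+3\beta Q^{n/2}$.*

## 3 Spike Estimation Problem

**Definition 1.** A probability density $f$ is *admissible* if it has variance 1, vanishes outside an interval $[a,b]$, and equals $(t-a)^2(b-t)^2g(t)$ on $[a,b]$ for a smooth, strictly positive function $g$.

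Every distribution on $[a,b]$ is a weak limit of densities of this shape. After rescaling, the supremum defining $v_p$ is therefore approached by admissible densities supported in $\mathbb K$.

Let $f$ be admissible with mean $\mu$. On $(a,b)$ define
$$\rho(t)=\frac{f'(t)}{f(t)},\qquad \kappa(t)=\frac1{f(t)}\int_t^b(s-\mu)f(s)\,ds .$$
The function $\kappa$ is the Stein kernel of $f$. The integral vanishes to third order at both endpoints, so $\kappa$ extends smoothly to $[a,b]$. Under $f$ we have
$$\mathbb E\rho=0,\qquad \mathbb E\rho^2<\infty,\qquad\mathbb E\kappa=1,\qquad \kappa'(t)+\kappa(t)\rho(t)=-(t-\mu). \tag{4}$$
In this section $\xi\in\mathbb R^n$ has independent coordinates with density $f$, and $C$ denotes constants depending only on $f$.

**Definition 2.** In the *spike estimation problem*, $i$ is uniform in $[n]$, $\theta$ is uniform in an interval of length $\Lambda$, and $A$ is a random matrix with $n$ columns. These and $\xi$ are independent. An estimator receives $A$, $i$ and $A(\xi+\theta e_i)$, and outputs $\hat\theta$.

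**Theorem 1.** *Suppose that $\mathbb E\operatorname{rank}A\le m$, where $0<m\le n$. Let $w>0$ and $s=w\sqrt{m/n}$. Every estimator satisfies*
$$\Pr\{|\hat\theta-\theta|<w\}\le\psi(s)+C\sqrt s\,(m/n)^{1/12}+(m/n)^{1/3}+2w/\Lambda .$$

The first term is the success probability when $\theta$ is observed in Gaussian noise of variance $n/m$. The theorem rests on the following lemma.

**Lemma 3.** *Let $A$ be a fixed matrix of rank $r$, and let $0<\eta\le1$. There are a set $B\subseteq[n]$ with $|B|\le r/\eta^2$ and numbers $\ell_1,\dots,\ell_n\ge0$ with sum $r$ such that each $i\notin B$ has an integrable random variable $\zeta=\zeta(\xi)$ with these properties.*

*(a) For all bounded measurable $\varphi$ and all $t_1<t_2$,*
$$\mathbb E\varphi(A(\xi+t_2e_i))-\mathbb E\varphi(A(\xi+t_1e_i))=\int_{t_1}^{t_2}\mathbb E[\varphi(A(\xi+te_i))\,\zeta]\,dt .$$

*(b) There is a coupling of $\zeta$ with a centered Gaussian $Y$ of variance at most $\ell_i$ such that $\mathbb E|\zeta-Y|\le C\sqrt{\eta\ell_i}$.*

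*Proof.* We may assume that $A$ has $r$ orthonormal rows. Let $B=\{j:\|Ae_j\|_2^2>\eta^2\}$, so that $|B|\le r/\eta^2$. Let $W$ be diagonal, with $W_{jj}=\sqrt\eta$ for $j\in B$ and $W_{jj}=1$ otherwise. Let
$$P=WA^T(AW^2A^T)^{-1}AW$$
be the orthogonal projection onto the row space of $AW$, and set $\ell_j=P_{jj}$. These numbers sum to $r$. Since $AW^2A^T\succeq\eta I$, we have $\ell_j\le\eta$ for $j\notin B$.

Fix $i\notin B$ and let $u=Pe_i$. Then
$$\|u\|_2^2=\ell_i,\qquad |u_j|\le\sqrt{\ell_i\ell_j}\le\sqrt{\eta\ell_i}\quad(j\notin B). \tag{5}$$
Let $D$ be diagonal, with $D_{jj}=\kappa(\xi_j)-1$ for $j\notin B$ and $D_{jj}=0$ for $j\in B$. Define
$$V(\xi)=W\big(u+(I-P)Du\big),\qquad \zeta=-\sum_j\big(\partial_jV_j+\rho(\xi_j)V_j\big).$$
Because $AWP=AW$ and $We_i=e_i$, we have $AV(\xi)=Ae_i$ for every $\xi$. For smooth $\varphi$, integration by parts gives
$$\frac d{dt}\mathbb E\varphi(A(\xi+te_i))=\mathbb E\big\langle\nabla_\xi[\varphi(A(\xi+te_i))],V\big\rangle=\mathbb E[\varphi(A(\xi+te_i))\zeta].$$
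There are no boundary terms, since $f(a)=f(b)=0$. Both sides of (a) are integrals of $\varphi$ against finite signed measures, so (a) extends to bounded measurable $\varphi$.

For (b), write $\rho_j=\rho(\xi_j)$. Expanding $\zeta$ and using (4),
$$\zeta=\sum_{j\notin B}u_j(\xi_j-\mu)-\sqrt\eta\sum_{j\in B}u_j\rho_j-\sum_{j\notin B}\ell_ju_j(\xi_j-\mu+\rho_j)+\sum_{k\notin B}\sum_{j\ne k}W_{jj}P_{jk}u_k\,\rho_jD_{kk}.$$
The second and third terms are sums of independent centered variables, and each has second moment at most $C\eta\ell_i$. In the double sum, two summands are uncorrelated unless they have the same unordered pair $\{j,k\}$. Its second moment is thus at most
$$C\sum_{k\notin B}u_k^2\sum_jP_{jk}^2=C\sum_{k\notin B}u_k^2\ell_k\le C\eta\ell_i .$$
The first term has variance at most $\ell_i$. By Proposition 3 and (5), it can be coupled with a Gaussian of the same variance at expected distance at most $C\max_{j\notin B}|u_j|\le C\sqrt{\eta\ell_i}$. □

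*Proof of Theorem 1.* Fix $A$ and the coins of the estimator. Apply Lemma 3 with $\eta=(m/n)^{1/3}$, and fix $i\notin B$. For $t\in[-1,1]$ let
$$G(t)=\Pr\{\hat\theta(A(\xi+(\theta+tw)e_i))>\theta\}.$$
Shifting $\theta$ by $\pm w$ changes its distribution by at most $w/\Lambda$ in total variation. Hence the conditional success probability is at most $G(1)-G(-1)+2w/\Lambda$.

Let $\mathcal I(g)=\Phi'(\Phi^{-1}(g))$. If $Y\sim N(0,v^2)$ and an event $E$ has probability $g$, then $\mathbb E[\mathbf 1_EY]\le v\,\mathcal I(g)$, because the expectation is largest when $E$ is an upper tail of $Y$. By Lemma 3, $G$ is absolutely continuous, and almost everywhere
$$G'\le s_i\,\mathcal I(G)+\lambda^2,\qquad\text{where } s_i=w\sqrt{\ell_i},\quad \lambda^2=C\sqrt\eta\,s_i .$$
We claim that
$$G(1)-G(-1)\le\psi(s_i)+4\lambda. \tag{6}$$
This is immediate if $\lambda=0$ or $\lambda\ge1/2$. Otherwise let $\tilde G$ be $G$ clipped to $[\lambda,1-\lambda]$. On this interval $\mathcal I\ge\lambda/2$, by concavity of $\mathcal I$. So $\Phi^{-1}(\tilde G)$ has derivative at most $s_i+2\lambda$, and it increases by at most $2(s_i+2\lambda)$ over $[-1,1]$. An interval of that length has Gaussian measure at most $\psi(s_i+2\lambda)\le\psi(s_i)+2\lambda$. Undoing the clipping costs at most $2\lambda$, which proves (6).

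Now average over $A$ and $i$. We have $\mathbb Es_i^2\le s^2$ and $\Pr\{i\in B\}\le m/(n\eta^2)=(m/n)^{1/3}$. The functions $y\mapsto\psi(\sqrt y)$ and $y\mapsto y^{1/4}$ are concave and increasing, so Jensen's inequality completes the proof. □

## 4 Lower Bound for Linear Sketches

We state the bound in a slightly stronger form, for use in Section 5.

**Theorem 2.** *Suppose that $\epsilon\to0$ and $\epsilon n^{1/p}\to\infty$. Consider a sketch that estimates $F_p(x)$ within a factor $1\pm\epsilon$, with probability at least $1-\delta-o(1)$, for every $x\in\mathbb K^n$ with $1/2\le\|x\|_\infty\le1$. Then $\mathbb E\operatorname{rank}A\ge(1-o(1))m_*$.*

*Proof.* Suppose instead that $\mathbb E\operatorname{rank}A\le m:=(1-\beta)m_*$ for a fixed $\beta\in(0,1)$ and infinitely many $n$. Choose an admissible density supported in $\mathbb K$ whose absolute $p$-th moment $\mu_p$ satisfies
$$(1-\beta)\,v_p\,\mu_p^{2/p}<1. \tag{7}$$
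Let $\theta_0=((p-1)\mu_pn)^{1/p}$, let $\theta$ be uniform in $[\theta_0,(1+\sqrt\epsilon)\theta_0]$, and let $x=\xi+\theta e_i$ as in Definition 2. For large $n$, the vector $2x/(3\theta_0)$ always satisfies the hypothesis. After rescaling, the sketch therefore yields a $(1\pm\epsilon)$-estimate $\hat F$ of $F_p(x)$.

The coordinates of $\xi$ are bounded, so Chebyshev's inequality gives
$$F_p(x)=\mu_pn+\theta^p+O_P(\sqrt n+\theta_0^{p-1})=\mu_pn+\theta^p+o_P(\epsilon n).$$
Also, $\mu_pn+\theta^p=(1+o(1))p\mu_pn$. With probability at least $1-\delta-o(1)$, then,
$$|\hat F-\mu_pn-\theta^p|\le(1+o(1))\,\epsilon p\mu_pn .$$
Set $\hat\theta=\max(\hat F-\mu_pn,0)^{1/p}$. On this event the mean value theorem gives $|\hat\theta-\theta|<w$ for a deterministic
$$w=(1+o(1))\frac{\epsilon p\mu_pn}{p\,\theta_0^{p-1}}=(1+o(1))\frac{\epsilon\theta_0}{p-1}.$$
In Theorem 1 we now have $w/\Lambda=O(\sqrt\epsilon)\to0$ and $m/n=O((\epsilon n^{1/p})^{-2})\to0$. Moreover,
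$$s^2=w^2m/n\longrightarrow(1-\beta)\,v_p\,\mu_p^{2/p}z^2<z^2$$
by (7). The success probability thus has limit superior less than $\psi(z)=1-\delta$, a contradiction. □

## 5 Lower Bound for Data Streams

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $L\ge C_0n\log M$ be an integer with $L^{28}<M$. Suppose that an $S$-bit algorithm estimates $F_p$ within a factor $1\pm\epsilon$, with probability at least $1-\delta$, on every legal stream. Then there is a sketch with*
$$\mathbb E\operatorname{rank}A\le\frac{S+1}{\log(M/L^{28})}$$
*such that, for every $x\in(\mathbb K\cap[-1,1])^n$, with probability at least $1-\delta-15/L$ its output is $(1\pm\epsilon)F_p(x')$ for some $x'$ with $\|x'-x\|_\infty\le2/L$.*

*Proof.* Put $T=L^{16}$, $R=\lfloor M/L^{17}\rfloor$ and $Q=2M+1$. Choose a scale $\sigma\in[L^9,R/L]$ with $\ln\sigma$ uniformly distributed. Let $X_1,\dots,X_T$ be independent and uniform in $\{0,\dots,R-1\}^n$. Let $N\in\mathbb Z^n$ have independent coordinates, each a sum of $L$ independent uniform elements of $\{0,\dots,\lceil\sigma\rceil-1\}$.

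**The stream.** Given $x$, let $y=\lfloor L^2\sigma x\rfloor$, rounded coordinatewise. Feed the algorithm the batches
$$X_1,\ \dots,\ X_T,\quad y+N-\textstyle\sum_tX_t,$$
each as $n$ updates. Every intermediate coordinate is either a partial sum of the $X_t$, which lies in $[0,M/L]$, or a coordinate of $y+N$. Since $\|y\|_\infty\le LR+1$ and $0\le N_j\le L\sigma\le R$, the stream is legal. The vector $x'=(y+N)/(L^2\sigma)$ satisfies $\|x'-x\|_\infty\le2/L$.

Fix the coins of the algorithm, and let $q_t$ be its state after $t$ batches. Conditioned on the path $(q_0,\dots,q_T)$, the $X_t$ are independent. Each $X_t$ is uniform on the set $\mathcal X_t$ of batches that take $q_{t-1}$ to $q_t$. Call this distribution $\nu_t$. Averaging over the path,
$$\mathbb E\log(R^n/|\mathcal X_t|)=H(q_t\mid q_{t-1})\le S. \tag{8}$$

**The sketch.** The randomness of the sketch consists of the coins, the path and $\sigma$. None of these depends on $x$. Working modulo $Q$, let
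$$\Gamma=\Big\{\omega:\ \|\omega\|_\infty\le2/\sigma,\ \ \prod_t|\hat\nu_t(\omega)|>e^{-L}\Big\}.$$
Choose $d\ge0$ and $\omega_1,\dots,\omega_d\in\Gamma$ to maximize $L^{4d}\operatorname{vol}(\sigma\omega_1,\dots,\sigma\omega_d)$, where the empty volume is 1. Let $\mathcal V$ be the span of these linearly independent vectors. Adding or deleting a vector cannot increase the objective, so:

(i) for every $\omega\in\Gamma$, the vector $\sigma\omega$ is within distance $L^{-4}$ of $\mathcal V$;

(ii) each $\sigma\omega_k$ is at distance at least $L^{-4}$ from the span of the others.

The rows of $A$ are $\omega_1,\dots,\omega_d$. The decoder finds the shortest $\tilde x\in[-1,1]^n$ with $A\tilde x=Ax$, and sets $\tilde y=\lfloor L^2\sigma\tilde x\rfloor$. It draws $N$ and independent $X_t\sim\nu_t$, and runs the algorithm from state $q_T$ on the batch $\tilde y+N-\sum_tX_t$. It returns the answer divided by $(L^2\sigma)^p$.

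**Correctness.** Condition on the randomness of the sketch, and let $\nu$ be the distribution of $N-\sum_tX_t$ modulo $Q$. The uniform distribution on $\lceil\sigma\rceil$ consecutive integers has Fourier transform of modulus at most $1/(2\sigma|\omega_j|)$ at $\omega_j$. It follows that $|\hat\nu(\omega)|\le e^{-L}$ for all $\omega\notin\Gamma$. For $\omega\in\Gamma$, property (i) and the orthogonality of $x-\tilde x$ to $\mathcal V$ give
$$|\langle\omega,y-\tilde y\rangle|\le L^2\cdot L^{-4}\cdot2\sqrt n+2n/\sigma\le1/L .$$
By Lemma 2, the true last batch and the decoder's batch are at total variation distance at most $14/L+3e^{-L}Q^{n/2}\le15/L$ modulo $Q$. Both batches lie in $[-M,M]^n$, so the same bound holds over the integers. This proves the guarantee on the output.

**The rank.** Fix the coins and the path. Let $X_t\sim\nu_t$, let $U$ be uniform in $[0,1)^n$, and let $Z\sim N(0,I_n)$, all independent. Define
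$$J_t(\tau)=\mathbb E\big\|\mathbb E[Z\mid X_t+U+\tau Z]\big\|_2^2.$$
We claim that for every $\sigma$,
$$d\le L^{-2}+\frac1T\sum_tJ_t(\sigma/L). \tag{9}$$
To prove this, let $t$ be uniform in $[T]$ and put $Y=X_t+U+(\sigma/L)Z$. We will recover the projection $P_{\mathcal V}Z$ almost exactly from $(t,Y)$.

Write $\{\cdot\}$ for the representative modulo 1 in $[-\frac12,\frac12)$, and let $2\pi\phi_{t,k}$ be the argument of $\hat\nu_t(\omega_k)$. Since $1-\cos2\pi s\ge8\{s\}^2$ and $\omega_k\in\Gamma$,
$$\mathbb E\{\langle\omega_k,X_t\rangle-\phi_{t,k}\}^2\le\frac1{8T}\sum_t\big(1-|\hat\nu_t(\omega_k)|\big)\le\frac L{8T}.$$
Define
$$a_k=\{\langle\omega_k,X_t\rangle-\phi_{t,k}\}+\langle\omega_k,U\rangle,\qquad g_k=\frac{\langle\sigma\omega_k,Z\rangle}L,\qquad b_k=\{\langle\omega_k,Y\rangle-\phi_{t,k}\}.$$
As $|\langle\omega_k,U\rangle|\le L^{-8}$, we have $\mathbb Ea_k^2\le L^{-15}$. The Gaussian $g_k$ has variance at most $4n/L^2\le1/L$. Since $b_k=\{a_k+g_k\}$, we have $|b_k-g_k|\le3|a_k|$ when $|g_k|<1/4$, and $|b_k-g_k|\le3|g_k|$ otherwise. Therefore
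$$\mathbb E(b_k-g_k)^2\le9L^{-15}+e^{-\Omega(L)}\le L^{-14}.$$
Let $\omega_1^*,\dots,\omega_d^*\in\mathcal V$ be the basis dual to $\sigma\omega_1,\dots,\sigma\omega_d$. By (ii), $\|\omega_k^*\|_2\le L^4$. We have $P_{\mathcal V}Z=L\sum_kg_k\omega_k^*$, so the estimate $L\sum_kb_k\omega_k^*$ has root mean square error at most $L\cdot n\cdot L^4\cdot L^{-7}\le1/L$. Conditional expectation does at least as well, and $\mathbb E\|P_{\mathcal V}Z\|_2^2=d$. Hence $\mathbb E\|\mathbb E[P_{\mathcal V}Z\mid t,Y]\|_2^2\ge d-L^{-2}$, which implies (9).

It remains to average over the scale. For every $\tau>0$,
$$h(X_t+U+\tau Z)\ge h(X_t+U)=\ln|\mathcal X_t|.$$
At the largest value $\tau=R/L^2$, compare each coordinate with the density proportional to $\exp(-(L/R)\operatorname{dist}(\cdot,[0,R]))$. Nonnegativity of relative entropy bounds the entropy of that coordinate by $\ln(R+2R/L)+1/L\le\ln R+3/L$. By subadditivity and Proposition 4,
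$$\int_{L^8}^{R/L^2}J_t(\tau)\frac{d\tau}\tau\le\ln\frac{R^n}{|\mathcal X_t|}+\frac{3n}L .$$
The range of $\ln\sigma$ has length at least $\ln(M/L^{28})$. Together with (8) and (9), this gives
$$\mathbb Ed\le L^{-2}+\frac{S\ln2+3n/L}{\ln(M/L^{28})}\le\frac{S+1}{\log(M/L^{28})}.\qquad\square$$

**Theorem 4.** *Suppose that $\epsilon\to0$, $\epsilon n^{1/p}\to\infty$ and $M\ge n^{29}$. Every algorithm that estimates $F_p$ within a factor $1\pm\epsilon$, with probability at least $1-\delta$, on every legal stream uses at least $(1-o(1))m_*(\log M-28\log n)$ bits.*

*Proof.* Take $L=\lceil C_0n\log M\rceil$. Since $\log M-28\log n\ge(\log M)/29$, we have
$$\log(M/L^{28})=(1-o(1))(\log M-28\log n),$$
and Theorem 3 applies for large $n$. If $\|x\|_\infty\ge1/2$ and $\|x'-x\|_\infty\le2/L$, then $\|x'\|_p=(1\pm4n^{1/p}/L)\|x\|_p$. Here $n^{1/p}/L=o(\epsilon)$, because $p>2$. The sketch of Theorem 3 thus satisfies the hypothesis of Theorem 2 with error $(1+o(1))\epsilon$. Comparing the two bounds on its expected rank proves the theorem. □

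## 6 Matching Upper Bound

We first record that vectors without large coordinates cost an arbitrarily small fraction of $m_*$. The proof is in Appendix B.

**Lemma 4.** *Assume (1), and fix $\alpha\in(0,1)$. There is a constant $k$ such that, for large $n$, a sketch with at most $\alpha m_*$ rows has the following guarantee. If $y\in\mathbb R^n$ and $F>0$ satisfy $F_p(y)\le F$ and $\|y\|_\infty^p\le F/k$, then it returns $F_p(y)\pm\alpha\epsilon F$ with probability at least $1-\alpha$. The sketch does not depend on $F$, and it can be maintained in $O(\alpha m_*\log(nM))$ bits.*

**Theorem 5.** *Assume (1). There is a sketch with $(1+o(1))m_*$ rows that estimates $F_p(x)$ within a factor $1\pm\epsilon$, with probability at least $1-\delta$, for every $x\in\mathbb K^n$. On legal streams it can be maintained in $(1+o(1))m_*\log(nM)$ bits.*

*Proof.* Fix $\beta>0$. Choose $0<\alpha<\min(\beta,1/3)$ so small that
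$$\psi\big((1-3\alpha)z\sqrt{1+\beta}\big)-\alpha>1-\delta. \tag{10}$$
Let $k$ be given by Lemma 4, and put $\lambda=k^{-1/p}/3$. Let $m=(1+\beta+o(1))m_*$ be a prime. The sketch has three independent parts.

1. A CountSketch with $b=\lambda^{-2}n^{1-2/p}$. It has $o(m_*)$ rows, and gives $\|\tilde x-x\|_\infty\le\lambda\|x\|_p$ with probability $1-o(1)$.
2. The sum $\sum_jx_j$, and the $m$ counters $\sum_{j:h(j)=l}s_jx_j$ for $l\in[m]$. The functions $h:[n]\to[m]$ and $s:[n]\to\{\pm1\}$ are independent of each other. Each is uniform and $\lceil\log n\rceil$-wise independent.
3. The sketch of Lemma 4.

Let $H$ consist of the $\lceil\lambda^{-p}\rceil$ indices with the largest $|\tilde x_i|$. Write $\bar x$ for the mean of the coordinates of $x$, and let $d_j=x_j-\bar x$. For $i\in H$, the decoder computes from part 2
$$\hat x_i=\bar x+s_i\sum_{j:\,h(j)=h(i)}s_jd_j=x_i+\Delta_i,\qquad\text{where }\ \Delta_i=s_i\sum_{j\ne i:\,h(j)=h(i)}s_jd_j .$$
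By linearity, part 3 can be applied to $y=x-\sum_{i\in H}\hat x_ie_i$. The output is $\sum_{i\in H}|\hat x_i|^p$ plus the resulting estimate of $F_p(y)$. For integer streams we round $\hat x_i$ to the nearest integer when forming $y$. This at most doubles $|y_i|$.

**Reduction to a linear statistic.** It suffices to analyze an arbitrary sequence of nonzero inputs. For the analysis, scale them so that $F_p(x)=1$. Fix a successful outcome of part 1. Some $i\in H$ has $|x_i|\le\lambda$, and hence $|x_j|\le3\lambda=k^{-1/p}$ for every $j\notin H$.

Let $t=\sum_{i\in H}|x_i|^p$. We have $|H|=O(1)$ and $\mathbb E\Delta_i^2\le n^{1-2/p}/m=O(\epsilon^2)$. Thus $F_p(y)=1-t+O_P(\epsilon^p)$, and with probability $1-o(1)$ Lemma 4 applies with $F=2$. Taylor's theorem gives
$$\sum_{i\in H}|\hat x_i|^p=t+Z+O_P(\epsilon^2),\qquad Z=\sum_{i\in H}a_i\Delta_i,\qquad a_i=p\operatorname{sgn}(x_i)|x_i|^{p-1}.$$
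Except with probability $\alpha+o(1)$, the total error is therefore at most $|Z|+3\alpha\epsilon$.

**The distribution of $Z$.** By (1), $m\epsilon^p=\Theta((\epsilon n^{1/p})^{p-2})\to\infty$. Put $\eta=(m\epsilon^p)^{-1/(2p)}\to0$ and $J=\{j\notin H:|d_j|\le\eta\epsilon\}$. Since $\|d\|_p\le2$, at most $|H|+(2/(\eta\epsilon))^p=o(m)$ indices lie outside $J$. With probability $1-o(1)$, no element of $H$ shares its bucket with another such index. In that case $Z$ equals
$$Z'=\sum_{j\in J}s_jd_j\sum_{i\in H}a_is_i\mathbf 1\{h(j)=h(i)\}.$$
Condition on $h$ and $s$ on $H$, with $h$ injective there. The summands indexed by $j$ are symmetric, bounded by $p\eta\epsilon$, and $(\lceil\log n\rceil-|H|)$-wise independent. Their total variance is
$$v^2=\frac1m\sum_{i\in H}a_i^2\sum_{j\in J}d_j^2 .$$
Since $2p-2\ge p$, we have $\sum_ia_i^2\le p^2t^{2-2/p}$.

Let $x^0$ be $x$ with the coordinates in $H$ set to zero. Its mean $\bar x^0$ differs from $\bar x$ by at most $|H|/n$. Applying the definition of $v_p$ to a random coordinate of $x^0$ gives
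$$\sum_j(x_j^0-\bar x^0)^2\le v_p\,n^{1-2/p}(1-t)^{2/p}.$$
Consequently $\sum_{j\in J}d_j^2\le(v_p(1-t)^{2/p}+o(1))n^{1-2/p}$. By (3) and Lemma 1,
$$v^2\le(c_p+o(1))\frac{n^{1-2/p}}m=(1+o(1))\frac{\epsilon^2}{(1+\beta)z^2}.$$
For large $n$, each fixed moment of $Z'$ is the same as it would be under full independence. The summands are uniformly $o(\epsilon)$, so the corresponding moment of $Z'/\epsilon$ differs by $o(1)$ from that of $N(0,v^2/\epsilon^2)$. Apply the method of moments along subsequences on which $v/\epsilon$ converges. This gives
$$\Pr\{|Z|\le(1-3\alpha)\epsilon\}\ge\psi\big((1-3\alpha)z\sqrt{1+\beta}\big)-o(1).$$
By (10), the algorithm succeeds with probability at least $1-\delta$ for large $n$.

**The cost.** There are at most $(1+2\beta+o(1))m_*$ rows. Each counter in part 2 needs $\lceil\log(2nM+1)\rceil$ bits, and the seeds for $h$ and $s$ need $O(\log^2n)$ bits. Parts 1 and 3 need $O(\beta m_*\log(nM))$ bits. Letting $\beta$ tend to zero sufficiently slowly completes the proof. □

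## A Proof of Lemma 2

Let $g_1,g_2\in\ell_2(\mathbb Z)$ be the Fourier coefficients of the indicators of $[-2a,2a]$ and $[-a,a]$ on $\mathbb R/\mathbb Z$. Put $\lambda(k)=g_1(k)g_2(k)/(2a)$. The Fourier series of $\lambda$ is the convolution of the two indicators divided by $2a$, so it equals 1 on $[-a,a]$.

By Parseval, $\|g_1\|_2=\sqrt{4a}$ and $\|g_2\|_2=\sqrt{2a}$. Writing $\nabla$ for the first difference, Parseval also gives $\|\nabla g_1\|_2\le4\pi a\|g_1\|_2$ and $\|\nabla g_2\|_2\le2\pi a\|g_2\|_2$. By Cauchy–Schwarz,
$$\|\lambda\|_1\le\sqrt2,\qquad\|\nabla\lambda\|_1\le6\sqrt2\,\pi a\le27a.$$
Define $\nu'=\sum_k\lambda(k)\,\nu(\cdot-ku)$. It differs from its translate by $u$ by at most $27a$ in $\ell_1$. The Fourier coefficients of $\nu-\nu'$ vanish when $|\langle\omega,u\rangle|\le a$, and otherwise have modulus at most $(1+\sqrt2)\beta$. Hence
$$\|\nu-\nu'\|_1\le Q^{n/2}\|\nu-\nu'\|_2\le3\beta Q^{n/2}.$$
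By the triangle inequality, the total variation distance in question is at most $(27a+6\beta Q^{n/2})/2$. □

## B Proof of Lemma 4

Let $k=2^r$ be a large constant, and pad $y$ with zeros so that $k$ divides $n$. Arrange the coordinates in groups of $k$. Rotate the groups cyclically by uniform, pairwise independent offsets, and let part $b\in[k]$ consist of the coordinates that land in position $b$. Each part has $n/k$ coordinates, and two distinct coordinates share a part with probability at most $1/k$. If $f_b$ denotes the $p$-th moment of part $b$, then
$$\mathbb E\sum_bf_b^2\le\sum_j|y_j|^{2p}+F^2/k\le2F^2/k. \tag{11}$$

Put $\gamma=\alpha^{3/2}\epsilon/(6r)$. For $l=0,\dots,r$, let $k_l=k/2^l$ and $\gamma_l=\gamma\sqrt{k_l}$. Let $g_{b,l}$ be the estimate of $f_b$ from Proposition 2, with accuracy $\gamma_l$ and failure probability $\alpha/(2k(r+1))$. Order the parts uniformly at random, and let $B_l$ consist of the first $k_l$ of them. We store the sketch for $g_{b,l}$ only when $b\in B_l$, and we output
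$$\hat F=\sum_{b=1}^kg_{b,0}+\sum_{l=1}^r\frac k{k_l}\sum_{b\in B_l}(g_{b,l}-g_{b,l-1}).$$

For the analysis, regard all the $g_{b,l}$ as defined, independently of the ordering. They are all accurate with probability at least $1-\alpha/2$. Fix the partition and a collection of accurate values. Over the random ordering, $\hat F$ has mean $\sum_bg_{b,r}=(1\pm\gamma)F_p(y)$. Its $l$-th correction term is a sum over a sample drawn without replacement, and has variance at most
$$\frac k{k_l}(\gamma_l+\gamma_{l-1})^2\sum_bf_b^2\le6k\gamma^2\sum_bf_b^2 .$$
Add the $r$ standard deviations and apply (11) to obtain
$$\mathbb E\big[(\hat F-F_p(y))^2\,\mathbf 1\{\text{all }g_{b,l}\text{ accurate}\}\big]\le(1+12r^2)\gamma^2F^2 .$$
By Markov's inequality, the error exceeds $\alpha\epsilon F$ with probability at most $\alpha/2+13\alpha/36<\alpha$.

Each $\gamma_l$ is a constant multiple of $\epsilon$. By (1), the term $\gamma_l^{-2}$ therefore dominates in Proposition 2 for large $n$. The total number of rows is
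$$\sum_{l=0}^rO_p\Big(k_l\,(n/k)^{1-2/p}\gamma_l^{-2}\log(k/\alpha)\Big)=O_p\Big(\frac{r^3\log(k/\alpha)}{\alpha^3\,k^{1-2/p}}\Big)\frac{n^{1-2/p}}{\epsilon^2}.$$
Since $p>2$, this is at most $\alpha m_*$ when $k$ is large enough. The partition and the ordering take $O(\log n)$ bits, so the space bound follows as well. □
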